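# Social System Identification Without Stubborn Agents: Consensus Values Determine Every Connected Non-Resonant Gossip Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state methods for identifying a social network insert stubborn agents, because consensus is thought to erase the network. We show that, for directed randomized gossip, it usually does not. Suppose that on many independent issues one records the initial opinions and one noisy number, the value on which the group settles. If the network is strongly connected and has no *resonant* pair, the law of these data determines the directed graph, every interaction probability and every mixing weight. Resonance requires the two weights of a pair to sum to one and its two probabilities to satisfy an explicit equation. It cannot occur, for example, when all weights are below $1/2$. No sparsity, probing or time stamps are needed. Among strongly connected systems with a common unknown weight and at least three agents, identification fails exactly when the weight is $1/2$ and the probabilities are symmetric. We also give a consistent moment estimator, but no bound on how the number of issues grows with the network size.

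## I. Introduction

Opinions can be polled, but the interactions that shape them are mostly hidden. Wai, Scaglione and Leshem [1] posed the *social system identification* (SSI) problem: recover the social graph and the trust on its links without knowing when opinions were updated. Their method uses steady states, and prevents consensus by adding stubborn agents. Its guarantee needs a sparsity bound, a designed placement, and a number of stubborn agents proportional to the network size. It recovers only relative trust.

The journal version [2] explains why the stubborn agents are there: at consensus, the steady-state equation loses the network structure. The same view appears in [3]. For deterministic linear dynamics it is correct, since the consensus is a fixed weighted average and reveals only $n-1$ numbers.

Under randomized dynamics, however, the averaging weights are random. The mean and variance of the consensus have been studied [4], [5], but they cannot identify the network (Section V). This paper asks whether the full distribution can.

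We work with directed gossip on a strongly connected graph and obtain three results.

1. If no pair is resonant, the consensus law determines all probabilities and all edge-dependent weights (Theorem III.4). This holds for every such network, not only for generic ones.
2. For a common weight, we find exactly which networks cannot be identified (Theorem III.5 and Corollary III.6).
3. In the identifiable cases above, finitely many moments suffice and give a consistent estimator (Theorem IV.1).

The consensus law is a self-affine measure, in general with overlaps and without a closed form. We examine it on rare events where the agents' influences lie on widely separated scales. There, a small group of agents obeys a closed equation. Two different networks would impose two such equations, and we show that this forces resonance.

Several ingredients are borrowed. The dual mass process is analogous to the fragmentation process of [5]. The rescaling is in the spirit of tangent measures [6]. Lemma III.8 uses the transform method for mean-periodic functions [7], and resembles the rigidity of functions satisfying two independent difference equations [8].

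**Notations**: $\Delta$ is the probability simplex in $\mathbb R^n$, and $\Delta_T$ is the simplex on an index set $T$. For a map $R$ and a measure $m$, the push-forward is $Rm$. Measures are nonnegative unless called signed or defined by a signed combination. A measure is *homogeneous of degree $\alpha$* if $m(tA)=t^\alpha m(A)$ for all $t>0$.

## II. System Model

The agents are $V=[n]$, with $n\ge2$. We use asymmetric gossip [9] with edge-dependent weights as in [10]. It is a special case of the i.i.d. DeGroot model of [1].

A *move* $e=(i,j,\gamma)$ from $i$ to $j$, with $i\ne j$ and $\gamma\in(0,1)$, is the update
$$x_i\leftarrow(1-\gamma)x_i+\gamma x_j .$$
Its matrix is $W_e$, and we always write $r=1-\gamma$.

A *system* $S$ consists of probabilities $p_{ij}\ge0$ summing to one, and a weight $\gamma_{ij}\in(0,1)$ for each edge of $E=\{ij:p_{ij}>0\}$. At each step the move $(i,j,\gamma_{ij})$ is drawn independently with probability $p_{ij}$. On issue $s$,
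$$x(t+1;s)=W(t;s)\,x(t;s).$$
The trust matrix $\overline W=\mathbb E\,W(t;s)$ has off-diagonal entries $p_{ij}\gamma_{ij}$. Since time is counted in moves, $S$ also fixes the self-trusts $\overline W_{ii}$. A pair $\{i,j\}$ is *linked* if $ij\in E$ or $ji\in E$.

**Assumption II.1.** $S$ is *connected*, meaning that $(V,E)$ is strongly connected.

**Assumption II.2.** The issues are i.i.d. For each issue we observe $x(0;s)$, which has a density on $[0,1]^n$, and
$$y(s)=\lim_{t\to\infty}x_1(t;s)+\eta(s).$$
The initial opinions, the moves and the noise $\eta$ are independent. The law of $\eta$ is unknown.

Our SSI problem is to determine $S$ from the law of $(x(0),y)$.

Earlier methods observe disagreement. It is either transient [3] or sustained by stubborn agents or prejudices [1], [2], [11], [12]. The closest result in spirit is that of Recke and Hansen [13]. They identify, generically, the drift of a linear system with additive non-Gaussian noise from the cumulants of its full stationary state. In our setting no noise drives the dynamics, and the state collapses to one number.

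## III. The Consensus Law

Let $R_e=W_e^T$. For $e=(i,j,\gamma)$ this map transfers mass from $i$ to $j$:
$$R_e:(c_i,c_j)\mapsto(rc_i,\;c_j+\gamma c_i).$$
We write $R_{ij}$ for the map that $S$ uses on the edge $ij$.

**Observation III.1** (see [14]). For a connected system, $W(t)\cdots W(0)\to\mathbf 1c^T$ almost surely, where $c\in\Delta$ is random.

We call the law $\pi$ of $c$ the *consensus law*. Conditioning on $W(0)$ gives
$$\pi=\sum_{ij\in E}p_{ij}R_{ij}\pi. \tag{1}$$
Any system satisfying (1) is said to *preserve* $\pi$. Iterating (1) shows that a connected system preserves no probability measure on $\Delta$ other than its consensus law.

**Lemma III.2.** The law of $(x(0),y)$ determines $\pi$, and depends on $S$ only through $\pi$.

*Proof*: We have $y=c^Tx(0)+\eta$. In terms of characteristic functions,
$$\mathbb E\{e^{\mathrm ity}\mid x(0)=x\}=\hat\pi(tx)\,\varphi_\eta(t).$$
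Fix $t\neq0$ with $\varphi_\eta(t)\ne0$. The right side is real-analytic in $x$ and known on a set of positive measure, so it is known everywhere. Dividing by its value at $x=0$ gives $\hat\pi$. **Q.E.D.**

A pair $\{i,j\}$ is **resonant** if $ij,ji\in E$ and
$$\gamma_{ij}+\gamma_{ji}=1,\qquad p_{ij}\gamma_{ij}^{\ell}=p_{ji}\gamma_{ji}^{\ell}\quad\text{for some integer }\ell\ge1. \tag{2}$$
It is **balanced** if (2) holds with $\ell=1$. When both weights are $1/2$, both notions mean $p_{ij}=p_{ji}$.

The next fact shows that some condition is needed. It is an elementary instance of the Dirichlet limits studied in [15], and we claim no novelty for it.

**Observation III.3.** If $S$ is connected and every linked pair is balanced, then $\pi$ is uniform on $\Delta$.

Indeed, under the uniform law $u=c_i/(c_i+c_j)$ is uniform and independent of $c_i+c_j$ and the other coordinates. The two moves of a balanced pair map $[0,1]$ affinely onto $[0,r_{ij}]$ and $[r_{ij},1]$, with probabilities proportional to these lengths. So each pair preserves the uniform law.

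### A. Identifying the Social System

**Theorem III.4.** Let $S$ be a connected system with no resonant pair, and let $\pi$ be its consensus law. Then $S$ is the only system, connected or not, that preserves $\pi$. In particular, the data of Assumption II.2 determine $E$, all $p_{ij}$, all $\gamma_{ij}$, and $\overline W$.

For the standard weight $1/2$, resonant pairs arise naturally. Within that model, one asymmetric pair anywhere is enough.

**Theorem III.5.** Let $S$ be connected, with all weights equal to $1/2$ and $p_{ij}\ne p_{ji}$ for at least one pair. Then $S$ is the only system with all weights $1/2$ that preserves its consensus law.

**Corollary III.6.** Let $n\ge3$. Within the class of connected systems whose edges share one unknown weight $\gamma$, a system is determined by its consensus law if and only if $\gamma\ne1/2$ or $p$ is not symmetric.

*Proof*: Take two such systems with the same consensus law. If either has weight different from $1/2$, they coincide by Theorem III.4. Otherwise Theorem III.5 applies unless both are symmetric. For $n\ge3$ there are infinitely many connected symmetric systems with weight $1/2$, and all have the uniform law. **Q.E.D.**

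### B. Local Equations

For the rest of this section, $S$ is connected with consensus law $\pi$, and $S'$ is any system that preserves $\pi$. Let $\mathcal M$ be the set of moves used by $S$ or $S'$. From now on "move" means an element of $\mathcal M$.

A *relation* is a vector $b\in\mathbb R^{\mathcal M}$ with
$$\sum_e b_e(R_e\pi-\pi)=0.$$
Viewed as vectors on $\mathcal M$, both $p$ and $p'$ are relations.

Let $T,U\subset V$ be disjoint, with $|T|\ge2$. A move within $T$ is *inner*, and a move from $T$ to $U$ is a *drain*. Both act on $\mathbb R_+^T$, where a drain from $i$ multiplies $c_i$ by $r$. We call $(T,U)$ *admissible with core* $C$, for $\emptyset\ne C\subseteq T$, if:

- **(A1)** every agent of $T$ is reachable from every agent of $C$ by inner moves;
- **(A2)** no move goes from $T\setminus C$ to $C$;
- **(A3)** every agent of $T\setminus C$ can reach $U$ by zero or more inner moves followed by a drain.

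Put $X=\{c\in\mathbb R_+^T:c_C\ne0\}$ and $O=(0,\infty)^T$. By (A2), the preimage of a compact subset of $X$ under an inner move or a drain is a compact subset of $X$.

**Lemma III.7.** Let $(T,U)$ be admissible. There is a homogeneous Radon measure $m$ on $X$, with $m(O)>0$, such that every relation $b$ satisfies
$$\sum_{e\text{ inner or drain}}b_eR_em=\lambda(b)\,m\quad\text{on }X_b \tag{3}$$
for some real $\lambda(b)$. Here $X_b\supseteq O$ consists of those $c\in X$ with $c_i>0$ for each $i\in T$ such that $b$ is nonzero on some move from $i$.

The proof is in Appendix A. The point is that one measure serves all relations, while the rest of the network enters only through a scalar.

Let $H_t$ be the push-forward by $\xi\mapsto t\xi$ on $(0,\infty)$. A *dilation operator* is a finite real combination of the $H_t$ with distinct $t>0$. It is *nonzero* if some coefficient is nonzero. Dilation operators commute.

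**Lemma III.8.** Let $\sigma$ and $\tilde\sigma$ be signed Radon measures on $(0,\infty)$ annihilated by the same nonzero dilation operator. Suppose that near $\infty$, $\tilde\sigma$ equals the image of $\sigma$ under $\xi\mapsto\xi+\gamma$, where $\gamma>0$. Then $\sigma$ has a polynomial density.

The proof is in Appendix B.

Now take $T=\{j,k\}$ and $\xi=c_j/c_k$. A homogeneous measure of degree $\alpha$ on $\{c_k>0\}$ has the form $c_k^{\alpha-1}dc_k\otimes\nu(d\xi)$. We call $\nu$ its *profile*. A change of variables gives the action of each move on $\nu$:

| Move | Action on $\nu$ |
|---|---|
| drain from $j$ | $H_r\nu$ |
| drain from $k$ | $r^{-\alpha}H_{1/r}\nu$ |
| $k$ to $j$ | image of $r^{-\alpha}\nu$ under $\xi\mapsto(\xi+\gamma)/r$ |
| $j$ to $k$ | image of $(1+\gamma\xi)^{-\alpha}\nu$ under $\xi\mapsto r\xi/(1+\gamma\xi)$ |

Write $\beta=\gamma/r$. Then $R_{kj}$ maps $(0,\infty)$ onto $(\beta_{kj},\infty)$, and $R_{jk}$ maps it onto $(0,1/\beta_{jk})$.

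**Lemma III.9.** Let $kj\in E$, and let $\nu\ne0$ be a Radon profile on $(0,\infty)$. Suppose that $Q\nu=0$ for a nonzero dilation operator $Q$. Suppose also that, outside a finite set,
$$p_{kj}R_{kj}\nu+p_{jk}R_{jk}\nu=P\nu \tag{4}$$
for a dilation operator $P$. Then $\{j,k\}$ is resonant.

*Proof*: Write $\gamma=\gamma_{kj}$ and $r=r_{kj}$. The measure $r^\alpha p_{kj}^{-1}H_rP\nu$ is annihilated by $Q$. By (4), near $\infty$ it is the translate of $\nu$ by $\gamma$. Lemma III.8 gives $\nu=g(\xi)d\xi$ for a nonzero polynomial $g$.

So $P\nu$ has a polynomial density. By (4) for large $\xi$, this density is $p_{kj}r^{1-\alpha}g(r\xi-\gamma)$. Hence $p_{jk}R_{jk}\nu$ has this density on $(0,\beta_{kj})$ and vanishes beyond it. This forces $p_{jk}>0$ and $1/\beta_{jk}=\beta_{kj}$, that is, $\gamma_{jk}=r$.

Compare the two densities at the point $\gamma\xi/(1+r\xi)$, and put $t=1+r\xi$:
$$p_{jk}\gamma^{-1}t^{2-\alpha}\,g\Big(\frac{t-1}{r}\Big)=p_{kj}r^{1-\alpha}\,g\Big(-\frac{\gamma}{t}\Big).$$
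This holds for $t>1$, and by analyticity for all $t>0$. Letting $t\to\infty$ shows that $\alpha$ is an integer with $\alpha\ge2+\deg g$.

At $t=\gamma$, both arguments of $g$ equal $-1$. Let $a\le\deg g$ be the order of vanishing of $g$ at $-1$. The leading terms at $t=\gamma$ give
$$p_{kj}\gamma^{\ell}=p_{jk}r^{\ell},\qquad \ell=\alpha-1-a\ge1 .$$
This is (2). **Q.E.D.**

### C. Proof of Theorem III.4

Let $\rho\ge0$. A pair is *$\rho$-matched* if $p'-\rho p$ vanishes on all moves between its two agents. An agent is *$\rho$-matched* if $p'-\rho p$ vanishes on all moves from it. Moves with different weights are different elements of $\mathcal M$, so matching with $\rho>0$ includes equality of weights.

**Lemma III.10.** If a linked pair is $\rho$-matched and not resonant, then both of its agents are $\rho$-matched.

*Proof*: Let the pair be $T=\{j,k\}$, with $kj\in E$. If there is a move from $j$ to $k$, every $U$ is admissible with core $T$. Otherwise $jl_0\in E$ for some $l_0\notin T$, and every $U$ containing $l_0$ is admissible with core $\{k\}$.

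For such a $U$, take $m$ from Lemma III.7, and let $\nu$ be the profile of its restriction to $O$. Equation (3) for $b=p$ gives (4), because the boundary of the quadrant contributes only on two rays.

The relation $b=p'-\rho p$ vanishes on inner moves. So (3) gives $Q\nu=0$ with
$$Q=\sum_{\text{drains from }j}b_eH_{r_e}+\sum_{\text{drains from }k}b_er_e^{-\alpha}H_{1/r_e}-\lambda(b)H_1 .$$
By Lemma III.9, all coefficients of $Q$ vanish. The first sum has ratios below one and the second has ratios above one. Therefore $\sum_{l\in U}b_{(i,l,\gamma)}=0$ for each $i\in T$ and each $\gamma$.

Take $U=\{l\}$ in the first case, and both $U=\{l_0\}$ and $U=\{l_0,l\}$ in the second. Every term then vanishes separately. **Q.E.D.**

**Lemma III.11.** Let $kj\in E$, and suppose there is a move from $j$ to $k$. Assume that $\{j,k\}$ is not balanced in $S$, or that all moves have the same weight. Then $\{j,k\}$ is $\rho$-matched for some $\rho\ge0$.

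*Proof*: Apply Lemma III.7 with $T=C=\{j,k\}$ and $U=\emptyset$. Inner moves preserve $c_j+c_k$, so (3) becomes an equation for a finite measure $\nu$ in the variable $u=c_j/(c_j+c_k)\in[0,1]$. We have $\nu((0,1))>0$.

Put $r_0=r_{jk}$ and $r_1=r_{kj}$, and let $Au=r_0u$ and $Bu=1-r_1(1-u)$. Omitting absent moves,
$$p_{jk}A\nu+p_{kj}B\nu=\lambda\nu\quad\text{on }(0,1),$$
and likewise with primes.

Between them, the two systems contain a contraction towards each endpoint. So $\nu$ charges $(0,\epsilon)$ and $(1-\epsilon,1)$ for every $\epsilon>0$. If a system had exactly one of the two moves, its left side would be nonzero but would vanish near an endpoint, which is impossible.

Thus $S$ has both moves, and $S'$ has both or neither. If it has neither, take $\rho=0$. Otherwise there are positive constants with
$$\nu=a_0A\nu+a_1B\nu=a_0'A'\nu+a_1'B'\nu\quad\text{on }(0,1). \tag{5}$$
If the weights agree, comparison near the endpoints gives $a_0=a_0'$ and $a_1=a_1'$, so the pair is matched. It remains to show that $(r_0,r_1)\ne(r_0',r_1')$ makes the pair balanced.

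*The weights sum to one.* Regard $\nu$ as a measure on $(0,\infty)$. The measure $\omega=(1-a_0A)\nu$ is nonnegative, and its support begins at $1-r_1$. Define $\omega'$ in the same way. Since $A$ and $A'$ commute,
$$(1-a_0'A')\omega=(1-a_0A)\omega' .$$
Comparing the left ends of the supports gives $r_0'(1-r_1)=r_0(1-r_1')$.

So the two systems share the value $\theta_0=(1-r_1)/r_0$. By reflection they also share $\theta_1=(1-r_0)/r_1$. The lines $\theta_0r_0+r_1=1$ and $r_0+\theta_1r_1=1$ then have two common points. They coincide, which gives $r_0+r_1=r_0'+r_1'=1$.

*The probabilities are balanced.* Say $r_0<r_0'$; the argument is symmetric in the two systems. Let $\nu^\circ$ be the restriction of $\nu$ to $(0,1)$, normalized to mass one. By (5), it equals $a_0A\nu^\circ$ on $(0,r_0)$ and $a_1B\nu^\circ$ on $(r_0,1)$, and likewise with primes. In particular, all four constants are below one.

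The intervals $(0,r_0')$ and $(r_0,1)$ cover $(0,1)$. So every atom of $\nu^\circ$ is $a_0'$ or $a_1$ times another atom. There can be no largest atom, hence no atom at all, and $a_0+a_1=a_0'+a_1'=1$.

We have $\nu^\circ((0,r_0^N))=a_0^N$ for all $N$, and likewise with primes. By monotonicity, $a_0=r_0^\sigma$ and $a_0'=(r_0')^\sigma$ for one $\sigma>0$. Similarly $a_1=r_1^\tau$ and $a_1'=(r_1')^\tau$ for one $\tau>0$. Therefore
$$t^\sigma+(1-t)^\tau=1\quad\text{at }t=0,\ r_0,\ r_0',\ 1 .$$
By Rolle's theorem, $\sigma t^{\sigma-1}=\tau(1-t)^{\tau-1}$ at three points. Taking logarithms and applying Rolle's theorem again, $(\sigma-1)(1-t)+(\tau-1)t$ has two zeros. Hence $\sigma=\tau=1$, and $p_{jk}/p_{kj}=r_0/r_1=\gamma_{kj}/\gamma_{jk}$. **Q.E.D.**

We now prove the theorem.

*Some linked pair is matched.* Suppose not. By Lemma III.11, no edge of $E$ has a reverse move. Each $kj\in E$ must then have $p'_{kj}>0$ and $\gamma'_{kj}\ne\gamma_{kj}$, since otherwise its pair is matched.

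Choose $kj\in E$ maximizing $|\log(r'_{kj}/r_{kj})|$, and choose $jl\in E$. Note that $l\ne k$. Apply Lemma III.7 with $T=\{j,k\}$, $U=\{l\}$ and $C=\{k\}$, and let $\nu$ be the profile on $[0,\infty)$. On $(0,\infty)$,
$$P\nu=p_{kj}R_{kj}\nu=:\omega,\qquad P=\lambda H_1-p_{jl}H_{r_{jl}}-p_{kl}r_{kl}^{-\alpha}H_{1/r_{kl}},$$
and likewise with primes.

Since $p_{jl}H_{r_{jl}}\nu\le\lambda\nu$ there, the support of $\nu$ contains $0$. So the supports of $\omega$ and $\omega'$ begin at $\beta_{kj}$ and $\beta'_{kj}$. Comparing the left ends of the supports in $P'\omega=P\omega'$ gives $r'_{jl}\beta_{kj}=r_{jl}\beta'_{kj}$. As $|d\log\beta/d\log r|=1/(1-r)>1$,
$$\Big|\log\frac{r'_{jl}}{r_{jl}}\Big|=\Big|\log\frac{\beta'_{kj}}{\beta_{kj}}\Big|>\Big|\log\frac{r'_{kj}}{r_{kj}}\Big| .$$
This contradicts the choice of $kj$.

*Matching spreads.* Let $\rho$ be the factor of a matched linked pair. By Lemma III.10, some agent is $\rho$-matched.

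Let $j$ be any $\rho$-matched agent, and let $jl\in E$. If there is no move from $l$ to $j$, the pair $\{j,l\}$ is $\rho$-matched. If there is one, the pair is matched by Lemma III.11, and its factor is $\rho$ because $p_{jl}>0$. In both cases Lemma III.10 shows that $l$ is $\rho$-matched.

By connectivity, $p'=\rho p$ on $\mathcal M$. Both vectors sum to one, so $S'=S$. **Q.E.D.**

### D. Proof of Theorem III.5

All weights are now $1/2$, so a linked pair is resonant exactly when it is symmetric. Lemma III.10 does not apply to symmetric pairs. Instead, we carry any mismatch back along a path to an asymmetric pair.

Every linked pair is matched with some factor. This follows from Lemma III.11 when there are moves in both directions, and is trivial otherwise. An asymmetric pair of $S$ therefore stays asymmetric for $(p+p')/2$, which defines a connected system with consensus law $\pi$. Replacing $S$ by this average, we may assume $E'\subseteq E$.

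Fix an asymmetric pair, with factor $\rho$, and call an agent *good* if it is $\rho$-matched. Both agents of this pair are good by Lemma III.10. We also have:

> (G) A linked pair containing a good agent has factor $\rho$. If the pair is asymmetric, both its agents are good.

A symmetric linked pair contains an edge leaving the good agent, which fixes its factor. For an asymmetric pair, use Lemma III.10 and the fact that an agent can be matched with only one factor.

It suffices to show that all agents are good. Suppose not.

**Step 1: a block.** Let $\mathcal A$ be the set of good agents that belong to an asymmetric pair. Take a shortest path of linked pairs $v_1,\dots,v_d$ from $\mathcal A$ to an agent $v=v_d$ that is not good. Let $v_0\in\mathcal A$ be an asymmetric partner of $v_1$, and put $T=\{v_0,\dots,v_d\}$.

By minimality, these agents are distinct and all but $v$ are good. The only linked pairs in $T$ are the consecutive ones and possibly $\{v_0,v_2\}$. By (G), all of them except $\{v_0,v_1\}$ are symmetric.

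The relation $b=p'-\rho p$ vanishes on all inner moves and on all moves from $T\setminus\{v\}$. It has $b_{vl}\ne0$ for some $l\notin T$. Since $T\setminus\{v_0\}$ is strongly connected, we can choose an admissible $U$ with $\sum_{i\in U}b_{vi}\ne0$:

- If $T$ is strongly connected, take $C=T$ and $U=\{l\}$.
- If $v_0$ is attached only by the edge $v_0v_1$, take $C=\{v_0\}$ and $U=\{l\}$.
- If $v_0$ is attached only by the edge $v_1v_0$, choose $v_0l_0\in E$, so that $l_0\notin T$. Take $C=T\setminus\{v_0\}$, with $U=\{l_0\}$ if $b_{vl_0}\ne0$ and $U=\{l_0,l\}$ otherwise.

Take $m$ from Lemma III.7, and let $D_i$ halve the coordinate $c_i$. Equation (3) for $b$ and for $p$ gives
$$D_vm=zm\quad\text{on }X\cap\{c_v>0\}, \tag{6}$$
$$\lambda m=\sum_{i,j\in T}p_{ij}R_{ij}m+\sum_{i\in T}\theta_iD_im\quad\text{on }O, \tag{7}$$
with $z>0$ and $\theta_i\ge0$.

Let $I$ be the set of neighbors of $v$ in $T$. For $i\in I$ and $\epsilon=2^{-N}$,
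$$\begin{aligned}D_v^NR_{iv}D_v^{-N}&:(c_i,c_v)\mapsto(c_i/2,\;c_v+\epsilon c_i/2),\\ D_v^NR_{vi}D_v^{-N}&:(c_i,c_v)\mapsto(c_i+c_v/(2\epsilon),\;c_v/2).\end{aligned} \tag{8}$$

**Step 2: the boundary does not contribute to (7).** Let $m^\circ$ be the restriction of $m$ to $O$, and let
$$\omega=\sum_{i\in I}(p_{iv}R_{iv}+p_{vi}R_{vi})m\quad\text{on }O.$$
All other maps in (7) commute with $D_v$ and preserve the face $\{c_v=0\}$. So (6) gives $D_v\omega=z\omega$.

On the cone where $c_v>c_i$ for all $i\in I$, we have $\omega=\sum_ip_{iv}R_{iv}m^\circ$. For $\phi\in C_c^\infty(O)$ and large $N$, the function $\phi\circ D_v^N$ is supported in that cone. With $\mathbf e_v$ the coordinate vector, (8) yields
$$\int\phi\,d\omega=\sum_{i\in I}p_{iv}\int\phi(c+\epsilon c_i\mathbf e_v)\,d(D_im^\circ).$$
The left side does not depend on $\epsilon$, so the derivative of the right side at $\epsilon=0$ vanishes. Thus $\partial/\partial c_v$ annihilates the nonnegative measure $\sum_ip_{iv}c_iD_im^\circ$. It follows that $m^\circ$ charges no hyperplane $\{h^Tc=0\}$ with $h_v\ne0$.

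Suppose $m^\circ$ charges some other hyperplane $\{h^Tc=0\}$. Then $h$ has at least two nonzero entries, so the last index $a$ with $h_{v_a}\ne0$ satisfies $1\le a<d$. By (7), $m^\circ$ also charges the image of this hyperplane under $R_{v_{a+1}v_a}$. That image has last index $a+1$. Repeating, we reach $a=d$, a contradiction.

The images of the boundary part of $m$ lie in finitely many hyperplanes. By (7), they are dominated on $O$ by a multiple of $m^\circ$, so they vanish there. Hence (6) and (7) hold on $O$ for $m^\circ$, which we now call $m$.

**Step 3: removing the path.** Apply $z^{-N}D_v^N$ to (7). This replaces $R_{iv}$ and $R_{vi}$ by the maps in (8) and changes nothing else.

As $N\to+\infty$, the first map tends to $D_i$. The image of the second lies in $\{c_v\le\epsilon c_i\}$, which leaves every compact subset of $O$. As $N\to-\infty$, the second map tends to $D_v$, and the image of the first leaves every compact subset.

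In either limit, (7) holds with the inner moves involving $v$ deleted and with new coefficients $\theta_i$. Subtracting the two limits gives
$$\sum_{i\in I}p_{iv}D_im=z\Big(\sum_{i\in I}p_{vi}\Big)m. \tag{9}$$
If $d\ge3$, then $I=\{v_{d-1}\}$. So $m$ is an eigenmeasure of $D_{v_{d-1}}$ with positive eigenvalue, and this step can be repeated with $v_{d-1}$.

At the end, $D_{v_2},\dots,D_{v_d}$ act on $m$ as scalars. The only inner moves left in (7) are between $v_0$ and $v_1$, and (9) holds with $v_1\in I\subseteq\{v_0,v_1\}$.

**Step 4: the contradiction.** Restrict the coordinates $v_2,\dots,v_d$ to a compact box carrying positive mass, and project onto $(c_{v_0},c_{v_1})$. This gives a nonzero Radon measure $m_0$ satisfying both final equations.

Since $m$ is homogeneous, $m_0(2A)=2^{\alpha'}m_0(A)$ for some real $\alpha'$. The measure
$$m_1(A)=\int_1^2t^{-\alpha'-1}m_0(tA)\,dt$$
is therefore homogeneous. It satisfies the same equations, because they commute with scalings.

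For the profile of $m_1$, equation (7) is (4), and (9) supplies a nonzero $Q$. By Lemma III.9 the pair $\{v_0,v_1\}$ is resonant, although it is asymmetric. **Q.E.D.**

## IV. Estimation from Finitely Many Issues

Let $M_q=\mathbb E\,c^{\otimes q}$. For a system $S'$ and a tensor $M$ of order $q$, put
$$F(S',M)=\sum_ep'_eR_e^{\otimes q}M-M .$$
Given $K$ issues, regress $y^q$ by least squares on all polynomials of degree at most $q$ in $x(0)$. Let $\hat M$ be the symmetric tensor of the degree-$q$ part of the fit. For a class $\mathcal C$ of systems, define
$$\hat S\in\arg\min_{S'\in\mathcal C}\|F(S',\hat M)\|_F^2 . \tag{10}$$
Fitting stationary moment equations in this way parallels the cumulant estimator of [13].

**Theorem IV.1.** There is an integer $q=q(n)$ with the following property. Let Assumptions II.1 and II.2 hold, with $\mathbb E\eta^{2q}<\infty$ and $S\in\mathcal C$. Suppose that either

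- $S$ has no resonant pair, and $\mathcal C$ consists of the systems with weights in a fixed compact subset of $(0,1)$; or
- $p$ is not symmetric, and $\mathcal C$ consists of the systems with all weights $1/2$.

Then, as $K\to\infty$:

1. $\hat p\to p$ and $\hat\gamma_{ij}\to\gamma_{ij}$ for $ij\in E$, almost surely.
2. If $\mathcal C$ allows only one weight, then (10) is a convex quadratic program and $\|\hat p-p\|=O_P(K^{-1/2})$.

### A. Proof of Theorem IV.1

*Finitely many moments suffice.* Give non-edges arbitrary weights, so that all systems have the same parameters. For connected $S$, the tensor $M_q$ is the only solution of $F(S,M)=0$ whose entries sum to one. This follows by iterating the equation and using Observation III.1.

Cramer's rule for the normal equations gives $M_q=N_q(S)/d_q(S)$. Here $N_q$ and $d_q$ are polynomials in the parameters, and $d_q\ne0$ on all connected systems.

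Consider the entries of $F(S',N_q(S))$, for $q\ge1$, as polynomials in $(S,S')$. By Hilbert's basis theorem, those with $q\le q(n)$ generate the ideal of all of them, for some $q(n)$. Summing over one tensor index shows that the equation of order $q$ implies those of lower order.

So $F(S',M_{q(n)})=0$ implies that $\pi$ and $\sum_ep'_eR_e\pi$ have the same moments. Both have compact support, so $S'$ preserves $\pi$. By Theorem III.4 or III.5, $S$ is the only zero of $F(\cdot,M_q)$ in $\mathcal C$.

*Convergence.* The conditional mean $\mathbb E\{y^q\mid x(0)=x\}$ is $\langle M_q,x^{\otimes q}\rangle$ plus a polynomial of lower degree. The regressors are bounded, and their Gram matrix is nonsingular because $x(0)$ has a density. Hence $\hat M\to M_q$ almost surely, with error $O_P(K^{-1/2})$.

Since $F$ is linear in $M$ and $\hat S$ is a minimizer,
$$\|F(\hat S,M_q)\|\le\text{const}\cdot\|\hat M-M_q\| .$$
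By compactness, every limit point of $\hat S$ represents the system $S$. This proves part 1.

With one fixed weight, $F$ is affine in $p'$, and $p$ is its only zero in the probability simplex. Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It gives $\|\hat p-p\|\le\text{const}\cdot\|F(\hat S,M_q)\|$, proving part 2. **Q.E.D.**

**Remark IV.2.** The proof gives no explicit bound on $q(n)$, and the constant in part 2 depends on $S$.

## V. Examples

**Uniform gossip on a graph.** Take a connected undirected graph with $n\ge3$. A uniformly chosen agent listens to a uniformly chosen neighbor with weight $\gamma$, so $p_{ij}=1/(n\deg i)$. For $\gamma\ne1/2$, the consensus law determines the system. For $\gamma=1/2$, it determines the system within the class of Corollary III.6 exactly when the graph is not regular.

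**Three moments do not suffice.** Let $S$ be connected, with symmetric $p$ and common weight $\gamma$. Consider the Dirichlet law with all parameters $(1-\gamma)/\gamma$. Under it, $u=c_i/(c_i+c_j)$ is independent of $c_i+c_j$ and the other coordinates. It is symmetric about $1/2$ and has variance $\gamma/(4(2-\gamma))$.

The two moves of a pair send $u-\frac12$ to $(1-\gamma)(u-\frac12)\pm\frac\gamma2$ with equal probability. This preserves the symmetry and the variance, hence the first three moments. By the uniqueness shown in Section IV, $M_1$, $M_2$ and $M_3$ are the Dirichlet moments, whatever the network. For $\gamma\ne1/2$, the network is nevertheless determined by the higher moments.

## VI. Conclusions

For directed gossip on a strongly connected graph with no resonant pair, the initial opinions and the final consensus identify the whole social system. Stubborn agents are unnecessary, and self-trust is recovered along with relative trust. For a common weight, the only exceptions are the symmetric systems with weight $1/2$.

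Three questions remain open. The first is the classification of systems with unequal weights that contain a resonant pair but are not balanced throughout. The second is whether polynomially many issues suffice on natural classes of networks. The third is whether a similar theorem holds for broadcast gossip.

## Appendix

### A. Proof of Lemma III.7

By (1) for $S$ and $S'$, there is $\kappa>0$ with $\kappa R_e\pi\le\pi$ for all moves. So any composition $R$ of $k$ moves satisfies
$$\kappa^kR\pi\le\pi. \tag{11}$$
A *sweep* through a set of moves applies each of them once.

**Step 1: a hierarchy of masses.** Give the agents of $U$ the levels $0,\dots,|U|-1$, and give all agents of $T$ the level $|U|$. Give each remaining agent its own further level. Let $h_i$ be the level of $i$, and let $h$ be the last level.

For $c\in\Delta$, let $w_a$ be the total mass on level $a$. For an integer $N\ge1$, put
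$$\zeta_a=-N^{-1}\log w_a,\qquad u=c_T/w_{|U|}\in\Delta_T,\qquad\zeta^*=(0,1,\dots,h).$$
Let $J=\{u\in\Delta_T:\min_iu_i\ge\delta\}$. We claim that, for some $\delta,C_0>0$ and all $N$,
$$\pi\big(u\in J,\ |\zeta-\zeta^*|\le C_0/N\big)\ge e^{-C_0N}. \tag{12}$$

Start with $n$ sweeps through $E$. They map $\Delta$ into a compact subset of its interior. Then carry out the following stage for $a=1,\dots,h$.

Choose a forest in $E$ leading every agent of level at least $a$ to an agent of level below $a$. Process the agents of level at least $a$, children before parents. Each repeats its move to its parent $\lfloor N/\log(1/r)\rfloor$ times.

By induction, after stage $a$ agent $i$ has mass $e^{-N\min(h_i,a)}$, up to factors independent of $N$. Only $O(N)$ moves are used, so (11) gives (12).

By (A1), we may decrease $\delta$ so that $|T|$ sweeps through the inner moves send into $J$ every $u$ with at least half its mass on $C$.

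**Step 2: tilting.** Put $L=64(C_0+1)$ and
$$\chi=e^{-LN|\zeta-\zeta^*|^2},\qquad Z_N=\int_{\{u\in J\}}\chi\,d\pi ,$$
with $\chi=0$ if some $w_a=0$. Let $\mu_N$ be the image of $\chi\pi/Z_N$ under $(u,\zeta)$.

By (12), $Z_N\ge e^{-C_0N-o(1)}$. Hence
$$\mu_N(u\in J)=1,\qquad\mu_N(|\zeta-\zeta^*|\ge1/8)\to0. \tag{13}$$
Let $B=\{|\zeta-\zeta^*|<1/4\}$. On $B$ we have $w_{a+1}\le e^{-N/2}w_a$.

Suppose each $w_a$ is multiplied by a factor $t_a$ from a fixed compact subset of $(0,\infty)$. Then $\zeta$ moves by $O(1/N)$. Uniformly on $B$, $\chi$ is multiplied by
$$(1+O(1/N))\prod_at_a^{-\alpha_a(\zeta)},\qquad\alpha_a(\zeta)=2L(\zeta^*_a-\zeta_a). \tag{14}$$

Let $\mathcal K$ be a compact subset of $X_1=X\cap\Delta_T$. By (A2) and (A3), repeated sweeps through the inner moves and drains from $T\setminus C$ send its mass uniformly to zero and leave $C$ untouched. So one fixed composition of inner moves and drains sends every $u\in\mathcal K$ into $J$.

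On $B$, this composition changes each $w_a$, and hence $\chi$, by a bounded factor. By (11), $\mu_N(\mathcal K\times B)$ is bounded in $N$. Along a subsequence, $\mu_N$ therefore converges vaguely on $X_1\times B$ to a Radon measure $\mu$. By (13), $\mu(J\times B)\ge1$.

**Step 3: the limit equation.** Let $b$ be a relation. Let $g$ be continuous with compact support in $(X_b\cap\Delta_T)\times B$, and put $f=g(u,\zeta)\chi/Z_N$. Then
$$\sum_eb_e\int(f\circ R_e-f)\,d\pi=0,\qquad\int f\,d\pi\to\int g\,d\mu .$$
A move $e=(i,j,\gamma)$ with $b_e\ne0$ is of one of three types.

*Type 1: $h_i<h_j$.* After the move, $c_j\ge(\gamma/r)c_i$. On the support of $f$ we have $c_j\le e^{-N/2}w_{h_i}$, while $c_i\ge\text{const}\cdot w_{h_i}$. For $i\in T$, the last bound comes from the definition of $X_b$. So $f\circ R_e=0$ for large $N$.

*Type 2: $h_i>h_j$ and $i\notin T$.* The move multiplies $w_{h_i}$ by $r$ and $w_{h_j}$ by $1+o(1)$. It changes $u$ by $o(1)$. By (14),
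$$\int f\circ R_e\,d\pi\to\int r^{-\alpha_{h_i}(\zeta)}g\,d\mu .$$

*Type 3: $e$ is inner or a drain.* The move multiplies the mass of $T$ by $t_e(u)=\mathbf 1^TR_eu\in[r,1]$, and the other level masses by $1+o(1)$. Writing $\alpha=\alpha_{|U|}$,
$$\int f\circ R_e\,d\pi\to\int t_e^{-\alpha(\zeta)}g(R_eu/t_e,\zeta)\,d\mu .$$

In types 2 and 3, for large $N$, the points with $f\circ R_e\ne0$ have $(u,\zeta)$ in a fixed compact subset of $X_1\times B$. The errors are uniform there, which justifies both limits. We obtain
$$\int\Big[\sum_{\text{type 3}}b_et_e^{-\alpha(\zeta)}g(R_eu/t_e,\zeta)-\lambda(b,\zeta)g(u,\zeta)\Big]d\mu=0, \tag{15}$$
where $\lambda(b,\zeta)=\sum_eb_e-\sum_{\text{type 2}}b_er_e^{-\alpha_{h_i}(\zeta)}$.

**Step 4: fixing $\zeta$.** Disintegrate $\mu$ over $\zeta$ into Radon measures $\nu_\zeta$ on $X_1$. To do so, first multiply $\mu$ by a positive continuous function of $u$ that makes it finite, and divide by that function afterwards.

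Take $g=\phi(u)\psi(\zeta)$ in (15), with $\psi$ arbitrary. For almost every $\zeta$,
$$\sum_{\text{type 3}}b_e\int t_e^{-\alpha(\zeta)}\phi(R_eu/t_e)\,d\nu_\zeta=\lambda(b,\zeta)\int\phi\,d\nu_\zeta . \tag{16}$$
There are finitely many possible sets $X_b$. For each, a countable family of test functions and a finite basis of relations suffice, since (16) is linear in $b$. So one null set serves all $b$ and $\phi$. Fix $\zeta$ outside it with $\nu_\zeta(J)>0$, and put $\alpha=\alpha(\zeta)$.

Let $m$ be the image of $t^{\alpha-1}dt\otimes\nu_\zeta$ under $(t,u)\mapsto tu$. It is homogeneous and charges $O$. For $\Phi\in C_c(X_b)$, put $\phi(u)=\int_0^\infty\Phi(tu)t^{\alpha-1}dt$. Then
$$\int\Phi\circ R_e\,dm=\int t_e^{-\alpha}\phi(R_eu/t_e)\,d\nu_\zeta ,$$
so (16) is (3). **Q.E.D.**

### B. Proof of Lemma III.8

We use two classical facts.

- An entire quotient of two entire functions of exponential type has exponential type [17].
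- An entire function of exponential type that is bounded on a vertical line is the Laplace transform of a compactly supported distribution. This is the Phragmén–Lindelöf principle [17] combined with the Paley–Wiener–Schwartz theorem [18].

Let the operator be $Q=\sum_aq_aH_{t_a}$, with all $q_a\ne0$. If it has one term, then $\sigma=0$, so assume it has more.

The equation $Q\sigma=0$ reads $\sum_aq_a\sigma(A/t_a)=0$. Solving for the term with the smallest $t_a$ shows that $|\sigma|([1,\xi])$ grows at most polynomially. Solving for the term with the largest $t_a$ shows that $\sigma=0$ if $\sigma$ vanishes near $\infty$.

**The transform.** Fix $\xi_0>\gamma$, and let $\sigma_+$ be the restriction of $\sigma$ to $(\xi_0,\infty)$. For large $\operatorname{Re}z$, put
$$M(z)=\int\xi^{-z}d\sigma_+,\qquad q(z)=\sum_aq_at_a^{-z}.$$
The product $qM$ is the transform of $Q\sigma_+$, which has compact support in $(0,\infty)$. So $qM$ is entire of exponential type, and $M$ extends meromorphically to $\mathbb C$. Its poles are zeros of $q$, and these lie in a vertical strip. The same holds for the transform $\tilde M$ of $\tilde\sigma$.

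If $M$ has no pole, the two facts above, in the variable $\log\xi$, show that $\sigma_+$ has compact support. Therefore:

> (U) A signed Radon measure annihilated by $Q$ whose transform is entire is zero.

**The poles.** By the hypothesis and the binomial series,
$$\tilde M(z)=\sum_{k\ge0}\binom{-z}{k}\gamma^kM(z+k)+\text{an entire function}. \tag{17}$$
Locally uniformly in $z$, we have $M(z+k)=O(\xi_0^{-k})$ for large $k$. So (17) holds on all of $\mathbb C$.

Fix a coset $\Lambda=z_0+\mathbb Z$. Both $M$ and $\tilde M$ have finitely many poles in $\Lambda$. The transform of $\xi^{a-1}(\log\xi)^kd\xi$ is $k!/(z-a)^{k+1}$ plus an entire function. So there is a finite sum
$$g(\xi)=\sum_{a\in\Lambda,\,k\ge0}g_{a,k}\,\xi^{a-1}(\log\xi)^k$$
whose transform has the same principal parts as $M$ on $\Lambda$.

Apply (17) also to $g$. It shows that the transform of $g(\xi-\gamma)$ has the same principal parts as $\tilde M$ on $\Lambda$. In particular, it has finitely many poles there.

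For $\xi>\gamma$, the function $g(\xi-\gamma)$ has a convergent expansion in the terms $\xi^{a-1}(\log\xi)^k$, with $a\in\Lambda$ and with $k$ and $\operatorname{Re}a$ bounded above. Each nonzero coefficient produces a pole at $a$. The expansion is therefore finite, so it is analytic at $\xi=\gamma$.

Thus $g$ extends analytically to $0$. It is also annihilated by a nonzero polynomial in $\xi\,d/d\xi$, so its Taylor series terminates. Hence $g$ is a polynomial.

This holds for every coset. So the poles of $M$ are simple and lie at finitely many positive integers. Let $g$ be the polynomial for $\Lambda=\mathbb Z$. Each of its monomials $\xi^{a-1}$ has $q(a)=0$, and $Q(\xi^{a-1}d\xi)=q(a)\xi^{a-1}d\xi$.

So $\sigma-g\,d\xi$ is annihilated by $Q$ and has an entire transform. By (U), $\sigma=g\,d\xi$. **Q.E.D.**

## References

[1] H.-T. Wai, A. Scaglione, and A. Leshem, "The social system identification problem," arXiv:1503.07288, 2015.

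[2] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," arXiv:1601.05834, 2016.

[3] S. Segarra, M. T. Schaub, and A. Jadbabaie, "Network inference from consensus dynamics," arXiv:1708.05329, 2017.

[4] V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie, "On asymptotic consensus value in directed random networks," arXiv:1004.3527, 2010.

[5] D. Elboim, Y. Peres, and R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764, 2022.

[6] D. Preiss, "Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities," *Ann. of Math.*, vol. 125, 1987.

[7] J.-P. Kahane, *Lectures on Mean Periodic Functions*. Tata Institute, 1959.

[8] R. Schäfke and M. F. Singer, "Consistent systems of linear differential and difference equations," *J. Eur. Math. Soc.*, vol. 21, 2019.

[9] F. Fagnani and S. Zampieri, "Asymmetric randomized gossip algorithms for consensus," in *Proc. IFAC World Congress*, 2008.

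[10] D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[11] C. Ravazzi, S. Hojjatinia, C. M. Lagoa, and F. Dabbene, "Randomized opinion dynamics over networks: influence estimation from partial observations," arXiv:1804.07220, 2018.

[12] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Community structure recovery and interaction probability estimation for gossip opinion dynamics," arXiv:2102.09683, 2021.

[13] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," arXiv:2603.17142, 2026.

[14] A. Tahbaz-Salehi and A. Jadbabaie, "A necessary and sufficient condition for consensus over random networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[15] S. McKinlay, "A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits," arXiv:1212.4975, 2012.

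[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[17] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983, Theorem 7.3.1.
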